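\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Threshold for Variational Inference under Elliptical Symmetry:\\
Exact Recovery If and Only If $\alpha\ge 2/(d+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference (VI) can recover the mean and correlation matrix of a symmetric target even when the variational family is misspecified. For the $\alpha$-divergence, existing guarantees need either a unimodal target or $\alpha\ge1$, and Zellinger and Vergari left the range $\alpha\in(0,1)$ open. We determine the exact range for Gaussian VI in $\R^d$: \emph{the global minimizers recover the mean and correlations of every elliptically symmetric target if and only if $\alpha\ge 2/(d+1)$.} For $\alpha<1$, the guarantee needs no condition on the modes, support, smoothness or tails of the target. In particular, it holds for the Hellinger distance exactly when $d\ge3$. Below the threshold, recovery can fail for every unimodal elliptical family, so none of them improves on the Gaussian. We also show that, for every elliptical family and every $\alpha>0$, a minimizer with the correct mean has the correct correlations. This removes the log-concavity and differentiability requirements from earlier results on correlation recovery and extends them to Student-t families.
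\end{abstract}

\section{Introduction}
Variational inference (VI) replaces an intractable density $p$ on $\R^d$ by the member of a tractable family $\Q$ that is closest in some divergence. Usually $p\notin\Q$, and the most one can ask is that certain statistics come out right. Margossian and Saul \cite{ms} showed that symmetry can force this. If $p$ is log-concave and elliptically symmetric, then, under regularity conditions, minimizing the reverse Kullback--Leibler divergence (RKL) over an elliptical location-scale family returns the exact mean and correlation matrix.

Their result has been extended in two directions. Margossian, Rankin and Saul \cite{mrs} allow general strictly convex $f$-divergences and require a strictly unimodal target. Zellinger and Vergari \cite{zv} allow multi-modal targets and require the forward Kullback--Leibler divergence (FKL) or an $\alpha$-divergence ($\alpha$-DIV) with $\alpha>1$. For more general symmetries, Marks et al.\ \cite{marks} prove recovery under the assumption that the minimizer is unique, and Berthet et al.\ \cite{berthet} study stationarity of the symmetric solution. These two frameworks do not decide whether a solution that breaks the symmetry does better.

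This leaves multi-modal targets with $\alpha\in(0,1)$, the range that connects the RKL to the FKL and includes the Hellinger distance. Guarantees in this range are posed as an open problem in \cite[Sec.~5]{zv}. The objective is no longer convex, and it may pay to fit one part of the target and ignore the rest. So we ask: \emph{How large must $\alpha$ be for elliptical symmetry alone to force exact recovery?}

Our contributions are as follows.
\textbf{(1)} In Sec.~\ref{sec:mean} we prove that Gaussian VI recovers the mean of every elliptically symmetric target as soon as $\alpha\ge2/(d+1)$. We also prove that this is false for every smaller $\alpha$ and every unimodal elliptical family.
\textbf{(2)} In Sec.~\ref{sec:corr} we show that recovery of the mean implies recovery of the correlations, for all $\alpha>0$ and all elliptical families. This completes the characterization for Gaussians, and it also enlarges the class of families covered by \cite{zv} when $\alpha>1$.
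\textbf{(3)} In Sec.~\ref{sec:practice} we compare these results with the experiments of \cite{zv}, where several observed successes had no guarantee.

\section{Location-scale VI and elliptical symmetry}\label{sec:setup}
For $\alpha>0$ with $\alpha\ne1$, the $\alpha$-DIV is
\[
D_\alpha(p,q)=\frac{1}{\alpha(\alpha-1)}\Big(\int_{\{p>0\}} p(x)^\alpha q(x)^{1-\alpha}\,dx-1\Big)\in[0,\infty].
\]
We write $D_1(p,q)=\int p\log(p/q)$ for the FKL. The RKL is the limit $\alpha\to0$, and $D_{1/2}$ is a multiple of the squared Hellinger distance. For $\alpha<1$ the divergence is always finite.

\begin{definition}[Elliptical families and targets]
A density is \emph{spherical} if it depends only on $\|x\|$. The \emph{elliptical family} with spherical base density $q_0$ consists of
\[
q_{\nu,S}(x)=|S|^{-1/2}\,q_0\big(S^{-1/2}(x-\nu)\big),\qquad \nu\in\R^d,\quad S\in\mathbb S^d_{++}.
\]
It is \emph{unimodal} if $q_0$ is nonincreasing in $\|x\|$. A target $p$ is \emph{elliptically symmetric} with center $\mu$ and scatter $M\in\mathbb S^d_{++}$ if $p(x)=|M|^{-1/2}p_0(M^{-1/2}(x-\mu))$ for a spherical density $p_0$. It is \emph{even symmetric} around $\mu$ if $p(\mu+x)=p(\mu-x)$ for all $x$.
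\end{definition}

Whenever the relevant moments exist, an elliptically symmetric $p$ has mean $\mu$ and correlations $M_{ij}/\sqrt{M_{ii}M_{jj}}$. We therefore say that $q_{\nu,S}$ recovers the mean if $\nu=\mu$, and the correlations if $S=\gamma^2M$ for some $\gamma>0$. A \emph{minimizer} is always a global minimizer of $D_\alpha(p,q_{\nu,S})$ jointly over $(\nu,S)$.

\begin{assumption}\label{ass}
The family is elliptical. The target is elliptically symmetric with center $\mu$ and scatter $M$. The divergence $D_\alpha(p,q_{\nu,S})$ is finite for at least one $(\nu,S)$.
\end{assumption}

Minimizers always exist under Assumption~\ref{ass} (Lemma~\ref{lem:exist}). To state the result that we improve, put $w_1=-\log q_0$ and $w_\alpha=q_0^{1-\alpha}/(\alpha(\alpha-1))$ for $\alpha\neq1$, and consider two conditions:
\begin{itemize}
\item[(C1)] $w_\alpha$ is finite and strictly convex.
\item[(C2)] $w_\alpha$ is finite, convex and strictly increasing in $\|x\|$, and $p$ gives positive mass to every ball around $\mu$.
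\end{itemize}

\begin{known}[Zellinger and Vergari {\cite[Thms.~1--6]{zv}}]
Suppose that Assumption~\ref{ass} holds, that the divergence is finite for all $(\nu,S)$, and that (C1) or (C2) holds. Then for each $S$ the unique optimal location is $\nu=\mu$; even symmetry of $p$ and $q_0$ suffices for this part. If moreover $\alpha\ge1$, $q_0$ is log-concave, and its radial profile satisfies a differentiability condition, then the minimizer is unique and has the form $(\mu,\gamma^2M)$.
\end{known}

Neither (C1) nor (C2) can hold when $\alpha<1$. They would make $q_0^{1-\alpha}$ concave and nonnegative on $\R^d$, and hence constant. A different argument is needed in that range.

\section{Sharp guarantees for the $\alpha$-divergence}\label{sec:results}
Our main result identifies all orders $\alpha$ for which Gaussian VI is exact on every elliptically symmetric target. Complete proofs of all statements are in App.~\ref{app:proofs}.

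\begin{theorem}[Sharp threshold]\label{thm:main}
Let $d\ge1$ and $\alpha>0$, and let $\Q$ be the Gaussian family on $\R^d$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha\ge 2/(d+1)$.
\item[(b)] For every target satisfying Assumption~\ref{ass}, every minimizer has $\nu=\mu$.
\item[(c)] For every target satisfying Assumption~\ref{ass}, every minimizer has $\nu=\mu$ and $S=\gamma^2M$ for some $\gamma>0$.
\end{enumerate}
\end{theorem}

The threshold equals $1$ only on the line. It is $2/3$ in the plane and $1/2$ in $\R^3$, and any fixed $\alpha>0$ is covered once $d\ge2/\alpha-1$. For $\alpha<1$ the scalar $\gamma$ need not be unique (App.~\ref{app:gamma}), which does not affect the mean or the correlations. Theorem~\ref{thm:main} follows from the results of the next two subsections.

\subsection{Recovery of the mean}\label{sec:mean}
The central step is the following.

\begin{theorem}\label{thm:mean}
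Let $\Q$ be Gaussian and $2/(d+1)\le\alpha<1$. For every elliptically symmetric target, every minimizer has $\nu=\mu$.
\end{theorem}

\paragraph{Intuition for Theorem~\ref{thm:mean}.}
Take $\mu=0$ and $M=I$. Up to a determinant, the objective sees a Gaussian only through the law of its squared norm. That law is a mixture of the corresponding laws for Gaussians with mean $me_1$ and covariance $\diag(\lambda,s,\dots,s)$, where $\lambda\le s$. Such a Gaussian is a disc facing the origin. It follows that if some minimizer is off-center, then so is a minimizer of this special form. Write $X=x_1$ and $R=x_2^2+\dots+x_d^2$. Under the tilted density $\pi\propto p^\alpha q^{1-\alpha}$, stationarity and an integration by parts on spheres give
\begin{equation}\label{eq:identity}
A\,\Cov_\pi(R+2cX,\,X)=m\,\big(2-(d+1)\alpha\big)
\end{equation}
for explicit constants $A,c>0$. We then prove that this covariance is strictly positive, whatever the radial profile of $p$. Hence an off-center minimizer requires $\alpha<2/(d+1)$.

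\medskip
The next theorem shows that the threshold cannot be lowered, even by changing the family. It also shows that elliptical symmetry cannot be weakened to even symmetry. Its hypothesis on $q_0$ holds for every unimodal elliptical family, including the Gaussian, Laplace and Student-t families.

\begin{theorem}\label{thm:fail}
Let $q_0$ be spherical with $\sup_{x\ne0}\|x\|^dq_0(x)<\infty$, and fix $b\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $0<\alpha<2/(d+1)$, and let $p$ be uniform on the shell $\{1\le\|x\|\le1+\varepsilon\}$. For all small $\varepsilon$, every minimizer has $\|\nu\|>b$. If $d\ge2$, then in addition $S$ is not a multiple of $I$.
\item[(ii)] Let $0<\alpha<1$, and let $p$ be uniform on $\{1\le|x_1|\le1+\varepsilon\}\times[-1,1]^{d-1}$, which is even symmetric around $0$. For all small $\varepsilon$, every minimizer has $\|\nu\|>b$.
\end{enumerate}
In both cases the same failure occurs for some smooth, strictly positive target with the same symmetry.
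\end{theorem}

\paragraph{Intuition for Theorem~\ref{thm:fail}.}
For $\alpha<1$, VI maximizes $\int p^\alpha q^{1-\alpha}$. A centered $q$ puts mass $O(\varepsilon)$ on the shell and achieves $O(\varepsilon^{1-\alpha})$. But the shell contains a tangential box of thickness about $\varepsilon$ and width about $\sqrt\varepsilon$. Fitting only this box achieves order $\varepsilon^{\alpha(d-1)/2}$, which is larger exactly when $\alpha<2/(d+1)$. These are the Knapp boxes of harmonic analysis, and the critical value $1-\alpha=(d-1)/(d+1)$ is the exponent in Oberlin's curvature condition for hypersurfaces; see \cite{gressman}.

\subsection{Recovery of correlations}\label{sec:corr}
Once the location is correct, no further condition on $p$, $q_0$ or $\alpha$ is needed.

\begin{theorem}\label{thm:shape}
Let $\alpha>0$ and let Assumption~\ref{ass} hold. If $S$ is not a multiple of $M$ and $D_\alpha(p,q_{\mu,S})<\infty$, then
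\[
D_\alpha(p,q_{\mu,\gamma^2M})<D_\alpha(p,q_{\mu,S})\qquad\text{for some }\gamma>0.
\]
In particular, every minimizer that recovers the mean also recovers the correlations.
\end{theorem}

As a consequence, the conditions that \cite{zv} impose for the mean already suffice for the correlations.

\begin{corollary}\label{cor:convex}
Let $\alpha\ge1$. Under Assumption~\ref{ass} and either (C1) or (C2), every minimizer has the form $(\mu,\gamma^2M)$. This applies to the Gaussian family for all $\alpha\ge1$, and to the Student-t family with $v>0$ degrees of freedom for all $\alpha\ge1+1/(v+d)$.
\end{corollary}

The Student-t family is not log-concave, so its correlations are not covered in \cite{zv}. The Gaussian case is essentially theirs, and for $\alpha=1$ it is classical moment matching.

\paragraph{Partial symmetries.}
Hierarchical posteriors such as Neal's funnel are symmetric in only some coordinates \cite{mrs,zv}. The guarantee carries over, with $d$ replaced by the number of symmetric coordinates.

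\begin{corollary}\label{cor:partial}
Write $x=(y,z)\in\R^k\times\R^{d-k}$, and suppose that $p(y,z)$ depends on $y$ only through $(y-\mu)^\top M^{-1}(y-\mu)$. Let $\Q$ consist of the products $\N(y;\nu,S)\,r(z)$, where $r$ ranges over any family of strictly positive densities. If $2/(k+1)\le\alpha<1$, then every global minimizer of $D_\alpha(p,\cdot)$ over $\Q$ has $\nu=\mu$ and $S=\gamma^2M$ for some $\gamma>0$.
\end{corollary}

\section{What the threshold says in practice}\label{sec:practice}
We ran no new experiments, but the results reported in \cite{zv} offer a comparison. Their \emph{Ellipse} targets are elliptically symmetric and not unimodal. Table~\ref{tab} lists their errors for Gaussian VI with $\alpha=1/2$, all of which they classify as successes without a guarantee. Theorem~\ref{thm:main} supplies the guarantee for $d=4,8,16$. For $d=2$, Theorem~\ref{thm:fail}(i) shows that the success depends on the target and would be lost on a sufficiently thin ring.

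\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$d$ & $2/(d+1)$ & mean error & correlation error & covered by Theorem~\ref{thm:main}\\
\midrule
2 & $2/3$ & $1.2\cdot10^{-3}$ & $1.3\cdot10^{-4}$ & no\\
4 & $2/5$ & $4.4\cdot10^{-3}$ & $3.9\cdot10^{-3}$ & yes\\
8 & $2/9$ & $2.2\cdot10^{-3}$ & $1.7\cdot10^{-3}$ & yes\\
16 & $2/17$ & $1.8\cdot10^{-3}$ & $1.3\cdot10^{-3}$ & yes\\
\bottomrule
\end{tabular}
\caption{Errors reported in \cite{zv} for Gaussian VI with $\alpha=1/2$ on the Ellipse targets.}\label{tab}
\end{table}

They also observe accurate correlations on these targets for Student-t families with $\alpha=2$, a case now covered by Corollary~\ref{cor:convex}. By contrast, on their two-dimensional Gaussian mixture, which is even symmetric but not elliptical, Gaussian VI with $\alpha=1/2$ has mean error $0.59$. This is consistent with Theorem~\ref{thm:fail}(ii).

\section{Discussion \& open questions}
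Elliptical symmetry forces exact recovery in Gaussian VI precisely when $\alpha\ge2/(d+1)$. In high dimension, the guarantee therefore reaches orders close to the RKL, and it does not require the orders $\alpha>1$ that \cite{zv} found hard to optimize.

Our results concern global minimizers of the exact objective, with location and scale optimized jointly. They do not exclude other local minima, and they say nothing about the convergence of stochastic optimization. Theorem~\ref{thm:mean} also uses the Gaussian form of $q_0$. For Student-t families, Theorem~\ref{thm:fail} and Corollary~\ref{cor:convex} leave the range $2/(d+1)\le\alpha<1+1/(v+d)$ undecided, although the case $\alpha=1$, $v>1$ is covered by the classical uniqueness theory for t-functionals \cite{kt,dsw}. By Theorem~\ref{thm:shape}, only the mean needs to be studied in that range.

\begin{thebibliography}{99}
\bibitem{berthet} Q.~Berthet, P.~Bartlett, R.~Elie and Y.-H.~Wu. Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111, 2026.
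\bibitem{dsw} R.~M.~Dudley, S.~Sidenko and Z.~Wang. Differentiability of t-functionals of location and scatter. \emph{Ann. Statist.} 37:939--960, 2009.
\bibitem{gressman} P.~T.~Gressman. On the Oberlin affine curvature condition. arXiv:1709.01903, 2017.
\bibitem{ibragimov} I.~A.~Ibragimov. On the composition of unimodal distributions. \emph{Theory Probab. Appl.} 1:255--260, 1956.
\bibitem{kt} J.~T.~Kent and D.~E.~Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19:2102--2119, 1991.
\bibitem{mrs} C.~C.~Margossian, I.~E.~Rankin and L.~K.~Saul. Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064, revised version, 2026.
\bibitem{ms} C.~C.~Margossian and L.~K.~Saul. Variational inference in location-scale families: exact recovery of the mean and correlation matrix. \emph{AISTATS}, 2025.
\bibitem{marks} D.~Marks, D.~Paccagnan and M.~van der Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310, 2026.
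\bibitem{minka} T.~Minka. Divergence measures and message passing. Technical report, Microsoft Research, 2005.
\bibitem{ruben} H.~Ruben. Probability content of regions under spherical normal distributions, IV. \emph{Ann. Math. Statist.} 33:542--570, 1962.
\bibitem{tyler} D.~E.~Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika} 74:579--589, 1987.
\bibitem{zv} L.~Zellinger and A.~Vergari. Even more guarantees for variational inference in the presence of symmetries. arXiv:2604.21407, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
The map $x\mapsto M^{-1/2}(x-\mu)$ preserves $D_\alpha$. Since $q_0$ is spherical, it sends $q_{\nu,S}$ to the member of the family with parameters $M^{-1/2}(\nu-\mu)$ and $M^{-1/2}SM^{-1/2}$. Whenever the target is elliptically symmetric, we may therefore assume $\mu=0$ and $M=I$. Throughout, we write
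\[
\beta=1-\alpha,\qquad F(\nu,S)=F_\alpha(\nu,S)=\int_{\{p>0\}}p^\alpha q_{\nu,S}^{\beta}.
\]
Minimizing $D_\alpha$ means maximizing $F\in[0,1]$ if $\alpha<1$, and minimizing $F\in[1,\infty]$ if $\alpha>1$.

\subsection{Lemmas}
For $\alpha\in(0,1)$, H\"older's inequality and the bound $|s^t-\tilde s^t|\le|s-\tilde s|^t$ for $t\in(0,1)$ give, for any four densities,
\begin{equation}\label{eq:L1}
\Big|\int p^\alpha q^\beta-\int\tilde p^\alpha\tilde q^\beta\Big|\le\|p-\tilde p\|_1^\alpha+\|q-\tilde q\|_1^\beta .
\end{equation}

\begin{lemma}\label{lem:exist}
Let $p$ and $q_0$ be any densities and let $\alpha>0$. If $D_\alpha(p,q_{\nu,S})$ is finite somewhere, it attains its minimum. For $\alpha<1$, the function $F$ is continuous, has a positive maximum, and tends to $0$ as $(\nu,S)$ leaves every compact subset of $\R^d\times\mathbb S^d_{++}$.
\end{lemma}

\begin{proof}
Let $\alpha<1$. The map $(\nu,S)\mapsto q_{\nu,S}$ is continuous into $L^1$, so $F$ is continuous by \eqref{eq:L1}. It is positive somewhere, because $\int F(\nu,I)\,d\nu=\int p^\alpha\int q_0^\beta>0$. To prove the decay, \eqref{eq:L1} lets us assume that $p$ and $q_0$ are bounded and supported in a ball $B$. If $\sigma_1,\dots,\sigma_d$ are the eigenvalues of $S^{1/2}$, then
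\[
F(\nu,S)\le C\,|S|^{-\beta/2}\vol\big(B\cap(\nu+S^{1/2}B)\big)\le C'\prod_{i=1}^d\min(\sigma_i^{\alpha},\sigma_i^{-\beta}).
\]
This tends to $0$ if some $\sigma_i$ tends to $0$ or $\infty$. If the $\sigma_i$ stay bounded, then $F=0$ for large $\|\nu\|$. Hence $F$ decays and attains its maximum.

Let $\alpha\ge1$. The divergence is lower semicontinuous in $(\nu,S)$, by Fatou's lemma along almost everywhere convergent subsequences; for $\alpha=1$, use the nonnegative integrand $p\log(p/q)-p+q$. Jensen's inequality gives $D_1\ge-2\log F_{1/2}$, and $\log F_\alpha\ge(\alpha-1)D_1$ for $\alpha>1$. So $D_\alpha\to\infty$ as $(\nu,S)$ leaves every compact set, and the minimum is attained.
\end{proof}

The next lemma is the normalization of the angular Gaussian density \cite{tyler}.

\begin{lemma}\label{lem:angular}
Let $\Lambda\in\mathbb S^k_{++}$, let $\omega$ be uniform on the unit sphere of $\R^k$, and put $J=|\Lambda|^{1/2}(\omega^\top\Lambda\omega)^{-k/2}$. Then $\E J=1$, and $J$ is almost surely constant only if $\Lambda$ is a multiple of $I$.
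\end{lemma}

\begin{proof}
Integrating the density of $\N(0,\Lambda^{-1})$ in polar coordinates gives $\E J=1$. A quadratic form that is constant on the sphere is a multiple of $\|\cdot\|^2$.
\end{proof}

We also need a mixture representation for the squared norm of a Gaussian vector. It is a variant of the classical expansions of Gaussian quadratic forms in chi-square laws \cite{ruben}, arranged so that every component again comes from a Gaussian on $\R^d$.

\begin{lemma}\label{lem:mixture}
Let $d\ge2$ and $Y\sim\N(\nu,\diag(\lambda_1,\dots,\lambda_d))$, where $\nu\ne0$ and $0<\lambda_1\le\dots\le\lambda_d$. Let $(\omega_2,\dots,\omega_d)$ be uniform on the unit sphere of $\R^{d-1}$, and put $s=\sum_{i\ge2}\lambda_i\omega_i^2\ge\lambda_1$. There is a random variable $V\ge0$, independent of $s$ and with $\mathbb P(V>0)>0$, such that $\|Y\|^2$ has the same law as $\|Y'\|^2$, where
\[
Y'\mid(V,s)\ \sim\ \N\big(\sqrt V\,e_1,\ \diag(\lambda_1,s,\dots,s)\big).
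\]
\end{lemma}

\begin{proof}
For $u\ge0$,
\begin{equation}\label{eq:laplace}
\E e^{-u\|Y\|^2/2}=\prod_{i=1}^d(1+\lambda_iu)^{-1/2}\exp\Big(-\frac{\nu_i^2u}{2(1+\lambda_iu)}\Big).
\end{equation}
Splitting a standard Gaussian vector in $\R^{d-1}$ into its norm and direction gives
\[
\prod_{i\ge2}(1+\lambda_iu)^{-1/2}=\E(1+su)^{-(d-1)/2}.
\]
Put $\eta_i=\lambda_i-\lambda_1\ge0$, and let $V=\sum_{i=1}^d V_i$ with the following independent summands. If $\eta_i=0$, then $V_i=\nu_i^2$. Otherwise $V_i$ is the sum of a $\mathrm{Poisson}(\nu_i^2/(2\eta_i))$ number of independent exponential variables of mean $2\eta_i$. In both cases $\E V_i=\nu_i^2$, so $\mathbb P(V>0)>0$, and
\[
\E e^{-tV_i/2}=\exp\Big(-\frac{\nu_i^2t}{2(1+\eta_it)}\Big),\qquad t\ge0.
\]
For $t=u/(1+\lambda_1u)$ we have $t/(1+\eta_it)=u/(1+\lambda_iu)$. Hence \eqref{eq:laplace} equals
\[
\E\Big[(1+\lambda_1u)^{-1/2}(1+su)^{-(d-1)/2}\exp\Big(-\frac{Vu}{2(1+\lambda_1u)}\Big)\Big]=\E e^{-u\|Y'\|^2/2}.
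\]
Laplace transforms determine laws on $[0,\infty)$.
\end{proof}

The last lemma is the covariance inequality behind \eqref{eq:identity}. Its proof uses Ibragimov's theorem \cite{ibragimov}: \emph{the convolution of a log-concave density on $\R$ with a unimodal density on $\R$ is unimodal.} Here a density on $\R$ is unimodal if it is nondecreasing to the left of some point and nonincreasing to its right.

\begin{lemma}\label{lem:cov}
Let $n=d-1\ge1$, $m>0$ and $a_1>a_2>0$. Write $X=x_1$, $R=\sum_{i\ge2}x_i^2$ and $\rho=X^2+R$. Let $h\ge0$ be measurable, and suppose that
\begin{equation}\label{eq:pi}
\pi(x)\ \propto\ h(\rho)\exp\Big(-\frac{a_1}{2}(X-m)^2-\frac{a_2}{2}R\Big)
\end{equation}
is a probability density with finite moments of all orders and $\E_\pi X=m$. Put $A=a_1-a_2$ and $c=a_1m/A$. Then
\[
\Cov_\pi(R+2cX,\,X)>0.
\]
\end{lemma}

\begin{proof}
All expectations are under $\pi$. Put
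\[
\delta=c-m>0,\qquad T=|X-c|,\qquad P=\rho-c^2-T^2=R+2cX-2c^2 .
\]
We must show that $\E[P(X-m)]>0$. We will construct a nondecreasing function $\Theta$, of at most linear growth, such that
\begin{equation}\label{eq:two}
\E\big[(P-\Theta(\rho))(X-m)\big]>0\qquad\text{and}\qquad\E\big[\Theta(\rho)(X-m)\big]\ge0 .
\end{equation}
Adding the two inequalities then proves the lemma.

\emph{Step 1: within each sphere.} Polar coordinates in $(x_2,\dots,x_d)$ show that, given $\rho$, the variable $X$ has a density proportional to
\begin{equation}\label{eq:cond}
(\rho-x^2)^{n/2-1}\exp\big(-Ax^2/2+a_1mx\big),\qquad |x|<\sqrt\rho .
\end{equation}
The exponential factor is symmetric about $c$. Moreover, $\rho-(c\pm T)^2=P\mp2cT$, and $P+2cT\ge R>0$ almost surely. Given $(\rho,T)$, the values $X=c+T$ and $X=c-T$ therefore have odds $u(T,P):1$, where for $t\ge0$ and $y\in\R$ we define
\[
u(t,y)=\begin{cases}0,& y\le2ct,\\[2pt]\Big(\dfrac{y-2ct}{y+2ct}\Big)^{n/2-1},& y>2ct.\end{cases}
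\]
Consequently,
\begin{equation}\label{eq:condmean}
\Delta:=\E[X-m\mid\rho,T]=\delta-T\,\frac{1-u(T,P)}{1+u(T,P)} .
\end{equation}
Define
\[
\psi(t,y)=t\,\max\Big\{0,\ \frac{1-u(t,y)}{1+u(t,y)}\Big\}\in[0,t].
\]
This function is nondecreasing in $t$ and nonincreasing in $y$. Indeed, for $n\in\{1,2\}$ it equals $t\,\mathbf 1\{y\le2ct\}$. For $n\ge3$, the function $u$ takes values in $[0,1]$ and is nonincreasing in $t$ and nondecreasing in $y$. For $\rho\ge0$, set
\[
\Theta(\rho)=\sup\Big\{y\in\R:\ \psi\Big(\sqrt{(\rho-c^2-y)_+},\ y\Big)\ge\delta\Big\}.
\]
By the monotonicity of $\psi$, the set in braces is closed under decreasing $y$, and it grows with $\rho$. It contains $-c^2-\delta^2$, since $\psi(t,y)=t$ for $y\le0$. It is bounded above by $\rho$, since $\psi(0,y)=0$. Thus $\Theta$ is nondecreasing and $-c^2-\delta^2\le\Theta(\rho)\le\rho$.

Now recall that $T=\sqrt{\rho-c^2-P}$. If $P<\Theta(\rho)$, then $\psi(T,P)\ge\delta>0$, and \eqref{eq:condmean} gives $\Delta=\delta-\psi(T,P)\le0$. If $P>\Theta(\rho)$, then $\Delta\ge\delta-\psi(T,P)>0$. Hence
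\[
(P-\Theta(\rho))\,\Delta\ge0\quad\text{almost surely.}
\]
To see that this product does not vanish almost surely, consider the event $\{X<2c-\sqrt\rho\}$. It has positive probability by \eqref{eq:cond}, because $c>0$. On it we have $c+T\ge2c-X>\sqrt\rho$, so $P<2cT$ and $\Delta=\delta-T$. Given $\rho$, the law of $T$ has no atoms, so $T\ne\delta$ and $P\ne\Theta(\rho)$ almost surely. Therefore $\E[(P-\Theta(\rho))\Delta]>0$. As $P$ is a function of $(\rho,T)$, this is the first inequality in \eqref{eq:two}.

\emph{Step 2: across spheres.} We show that $\E[X-m\mid\rho]$ changes sign at most once, from negative to positive. For $y>0$, put
\begin{align*}
k(y)&=y^{n/2-1}e^{-a_2y/2},\\
\ell(y)&=e^{-a_1(\sqrt y-m)^2/2}-e^{-a_1(\sqrt y+m)^2/2}=2e^{-a_1(y+m^2)/2}\sinh(a_1m\sqrt y),
\end{align*}
and let both functions vanish for $y\le0$. By \eqref{eq:cond}, $\E[X-m\mid\rho]$ has the sign of
\[
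N(\rho)=\int_\R(x-m)\,e^{-a_1(x-m)^2/2}\,k(\rho-x^2)\,dx .
\]
The function $\ell$ is absolutely continuous on $\R$, with the integrable derivative
\[
\ell'(y)=-\frac{a_1}{2\sqrt y}\sum_{x=\pm\sqrt y}(x-m)\,e^{-a_1(x-m)^2/2},\qquad y>0 .
\]
Substituting $y=x^2$ gives $N=-a_1^{-1}\,\ell'*k=-a_1^{-1}(\ell*k)'$ almost everywhere.

The function $\ell$ is log-concave, because $\log\sinh$ is concave and increasing on $(0,\infty)$ and $\sqrt y$ is concave. The function $k$ is a multiple of a Gamma density and hence unimodal, also when $n=1$. By Ibragimov's theorem, $\ell*k$ is unimodal, with a mode $\rho_0\ge0$. So $N\le0$ almost everywhere on $(0,\rho_0)$, and $N\ge0$ almost everywhere on $(\rho_0,\infty)$. Since $\rho$ has a density, $\E[X-m]=0$, and $\Theta$ is nondecreasing,
\[
\E\big[\Theta(\rho)(X-m)\big]=\E\Big[\big(\Theta(\rho)-\Theta(\rho_0)\big)\,\E[X-m\mid\rho]\Big]\ge0 .
\]
This is the second inequality in \eqref{eq:two}.
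\end{proof}

\subsection{Mean recovery}
\subsubsection{Proof of Theorem~\ref{thm:mean}}
The hypothesis forces $d\ge2$. Put $n=d-1$ and write $p(x)^\alpha=h(\|x\|^2)$. Let $F^\star>0$ be the maximum of $F$, and suppose that it is attained at some $(\nu,S)$ with $\nu\ne0$. We will deduce that $\alpha<2/(d+1)$.

\paragraph{Part 1: reduction to a disc.}
Put $\Sigma=S/\beta$. Then $q_{\nu,S}^\beta=\kappa\,|\Sigma|^{\alpha/2}\,\N(\cdot\,;\nu,\Sigma)$, where $\kappa>0$ depends only on $d$ and $\alpha$. For all $\nu$ and $\Sigma$ we therefore have
\begin{equation}\label{eq:G}
F(\nu,\beta\Sigma)=\kappa\,|\Sigma|^{\alpha/2}\,\E h(\|Y\|^2),\qquad Y\sim\N(\nu,\Sigma).
\end{equation}
After an orthogonal change of coordinates, our maximizer has $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$. Take $V$ and $s$ from Lemma~\ref{lem:mixture}, and put
\[
\Sigma_s=\diag(\lambda_1,s,\dots,s),\qquad J=(|\Sigma|/|\Sigma_s|)^{1/2}=(\lambda_2\cdots\lambda_d)^{1/2}s^{-n/2}>0 .
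\]
Lemma~\ref{lem:angular} gives $\E J=1$, and so $\E J^\alpha\le1$. By Lemma~\ref{lem:mixture} and \eqref{eq:G},
\[
F^\star=\E\big[J^\alpha\,F(\sqrt V e_1,\beta\Sigma_s)\big]\le F^\star\,\E J^\alpha\le F^\star .
\]
Hence $F(\sqrt Ve_1,\beta\Sigma_s)=F^\star$ almost surely, and $V>0$ with positive probability. Renaming the parameters, we obtain a maximizer of the form
\[
\nu=me_1,\qquad S=\diag(\lambda,s,\dots,s),\qquad m>0,\quad 0<\lambda\le s .
\]

\paragraph{Part 2: stationarity forces $\alpha<2/(d+1)$.}
At this maximizer, let $\pi=p^\alpha q_{\nu,S}^\beta/F^\star$. This density has the form \eqref{eq:pi} with $a_1=\beta/\lambda$ and $a_2=\beta/s$, so $A=a_1-a_2\ge0$. By H\"older's inequality, $\int p^\alpha(1+\|x\|)^je^{-\eta\|x\|^2}dx<\infty$ for all $j\ge0$ and $\eta>0$. Thus $\pi$ has moments of all orders, and $F$ can be differentiated under the integral sign. Stationarity reads $\E_\pi[\nabla_{\nu,S}\log q_{\nu,S}]=0$. This is the familiar moment-matching condition \cite{minka}: $\pi$ has mean $\nu$ and covariance $S$. In the notation of Lemma~\ref{lem:cov},
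\begin{equation}\label{eq:moments}
\E_\pi X=m,\qquad \Var_\pi X=\lambda,\qquad \E_\pi R=ns .
\end{equation}

Formula \eqref{eq:cond} is valid also when $A=0$. The function $(\rho-x^2)^{n/2}\exp(-Ax^2/2+a_1mx)$ vanishes at $x=\pm\sqrt\rho$. Integrating its derivative between these points gives
\[
\E_\pi\big[-nX+R\,(a_1m-AX)\ \big|\ \rho\big]=0 .
\]
Take expectations and use \eqref{eq:moments}, together with $a_1-A=a_2=\beta/s$. This yields $nm=n\beta m-A\Cov_\pi(R,X)$, that is,
\[
A\Cov_\pi(R,X)=-n\alpha m .
\]
In particular $A\ne0$, so $A>0$. With $c=a_1m/A$ we have $2cA\Var_\pi X=2a_1m\lambda=2\beta m$. Adding the last two identities gives
\[
A\Cov_\pi(R+2cX,\,X)=m(2\beta-n\alpha)=m\big(2-(d+1)\alpha\big),
\]
which is \eqref{eq:identity}. The left side is strictly positive by Lemma~\ref{lem:cov}. Hence $\alpha<2/(d+1)$, contrary to the hypothesis.\qed

\subsubsection{Proof of Theorem~\ref{thm:fail}}
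Let $p$ be uniform on the set $\Omega$ in (i) or (ii), with $\varepsilon\le1$. Constants $c,C>0$ may depend on $d,\alpha,b,q_0$, but not on $\varepsilon,\nu,S$. Note that a unimodal $q_0$ satisfies the hypothesis, because $q_0(x)\vol\{z:\|z\|\le\|x\|\}\le1$.

\paragraph{Part 1: a good off-center approximation.}
Fix a cube $K=[-L,L]^d$ on which $q_0$ has positive mass. Given an axis-parallel box $B\subset\Omega$, choose $\nu$ and a diagonal $S$ with $\nu+S^{1/2}K=B$. Then
\[
F(\nu,S)\ge\vol(\Omega)^{-\alpha}\,|S|^{\alpha/2}\int_Kq_0^\beta=c\,\big(\vol(B)/\vol(\Omega)\big)^\alpha .
\]
In (i), take $B=[1,1+\varepsilon/2]\times[-\sqrt{\varepsilon/d},\sqrt{\varepsilon/d}\,]^{d-1}$. It lies in the shell because $(1+\varepsilon/2)^2+\varepsilon\le(1+\varepsilon)^2$. In (ii), take one of the two components of $\Omega$. We obtain
\begin{equation}\label{eq:lower}
\max F\ge c\,\varepsilon^{\alpha(d-1)/2}\quad\text{in (i)},\qquad\max F\ge c\quad\text{in (ii)}.
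\end{equation}

\paragraph{Part 2: locations with $\|\nu\|\le b$.}
Let $Z\sim q_0$ and $Y=\nu+S^{1/2}Z$, with $S$ arbitrary. By the hypothesis on $q_0$, the variable $\log\|Z\|$ has a bounded density. It is independent of $Z/\|Z\|$. Given $Z/\|Z\|$, the point $Y$ lies on a fixed ray $\{\nu+r\theta:r>0\}$ with $\|\theta\|=1$, and $\log r$ is a translate of $\log\|Z\|$.

Each such ray meets $\Omega$ within an interval $[r_1,r_2]$ with $\log(r_2/r_1)\le C\varepsilon$. In (ii) this holds because $r_2/r_1\le1+\varepsilon/(1-b)$. In (i), the radii at which the ray enters and leaves the shell satisfy $r_1\ge1-b$ and $r_j+\nu^\top\theta\ge\sqrt{1-b^2}$, and the claim follows from
\[
(r_2-r_1)(r_1+r_2+2\nu^\top\theta)=(1+\varepsilon)^2-1\le3\varepsilon .
\]
Hence $\mathbb P(Y\in\Omega)\le C\varepsilon$, and H\"older's inequality gives
\[
F(\nu,S)\le\mathbb P(Y\in\Omega)^\beta\le C\varepsilon^\beta .
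\]
In (i) we have $\beta>\alpha(d-1)/2$, and in (ii) we have $\beta>0$. So for small $\varepsilon$ this bound is strictly below \eqref{eq:lower}.

\paragraph{Part 3: isotropic scales in (i).}
Let $d\ge2$, and fix $\alpha'$ with $\max(\alpha,1/d)<\alpha'<2/(d+1)$. For all $s>0$ we have $q_{\nu,sI}(x)\le C\|x-\nu\|^{-d}$. Since $d(1-\alpha')<d-1$, the integral of $\|x-\nu\|^{-d(1-\alpha')}$ over a sphere of radius in $[1,2]$ is bounded uniformly in $\nu$. Therefore $F_{\alpha'}(\nu,sI)\le C\varepsilon^{1-\alpha'}$. As $F_\alpha=\E_q(p/q)^\alpha$, Jensen's inequality gives
\[
F_\alpha(\nu,sI)\le F_{\alpha'}(\nu,sI)^{\alpha/\alpha'}\le C\varepsilon^{\alpha(1-\alpha')/\alpha'} .
\]
Because $(1-\alpha')/\alpha'>(d-1)/2$, this is also strictly below \eqref{eq:lower} for small $\varepsilon$.

Finally, fix such an $\varepsilon$. By \eqref{eq:L1}, the gaps in Parts 2 and 3 persist under small $L^1$ perturbations of $p$. Convolving $p$ with $\N(0,\tau I)$ for small $\tau$ gives the smooth, strictly positive examples.\qed

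\subsection{Recovery of correlations}
\subsubsection{Proof of Theorem~\ref{thm:shape}}
Let $\omega$ be uniform on the unit sphere of $\R^d$. Put $s(\omega)=1/(\omega^\top S^{-1}\omega)$ and $J(\omega)=|S|^{-1/2}s(\omega)^{d/2}$. By Lemma~\ref{lem:angular}, $\E J=1$ and $J$ is not constant. Since $q_0$ is spherical, along each ray we have
\[
q_{0,S}(r\omega)=J(\omega)\,q_{0,s(\omega)I}(r\omega),\qquad r>0 .
\]
Both $p$ and $q_{0,sI}$ are spherical, so integration in polar coordinates gives
\begin{align}
F(0,S)&=\E\big[J^{\beta}\,F(0,s(\omega)I)\big]\qquad(\alpha\ne1),\label{eq:rays}\\
D_1(p,q_{0,S})&=\E\,D_1(p,q_{0,s(\omega)I})-\E\log J .\label{eq:rays1}
\end{align}
Fubini's theorem applies in \eqref{eq:rays1} because $\log J$ is bounded and the negative part of $p\log(p/q)$ is at most $q$.

Suppose that $D_\alpha(p,q_{0,sI})\ge D_\alpha(p,q_{0,S})$ for all $s>0$. We apply the strict form of Jensen's inequality in each of three cases.
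\begin{itemize}
\item If $\alpha=1$, then $-\E\log J>0$. This contradicts \eqref{eq:rays1}, whose left side is finite.
\item If $\alpha>1$, then $\E J^\beta>1$, while \eqref{eq:rays} gives $F(0,S)\ge F(0,S)\,\E J^\beta$. This contradicts $1\le F(0,S)<\infty$.
\item If $\alpha<1$, then $\E J^\beta<1$, while \eqref{eq:rays} gives $F(0,S)\le F(0,S)\,\E J^\beta$. Hence $F(0,S)=0$, and so $F(0,sI)=0$ for all $s$. But $\int_0^\infty q_{0,sI}(x)^\beta ds>0$ for every $x\ne0$, so $\int_0^\infty F(0,sI)\,ds>0$, a contradiction.\qed
\end{itemize}

\subsubsection{Proof of Corollary~\ref{cor:convex}}
For the mean we use the convexity argument of \cite{zv}, which we repeat because our finiteness assumption is weaker. Let $(\nu,S)$ be a minimizer and suppose that $\nu\ne0$. By symmetry, $(-\nu,S)$ has the same finite divergence. With $z=S^{-1/2}x$ and $a=S^{-1/2}\nu$, convexity gives
\[
w_\alpha(z)\le\tfrac12w_\alpha(z-a)+\tfrac12w_\alpha(z+a).
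\]
Under (C1) this is strict everywhere. Under (C2) it is strict at $z=0$, and hence near $0$ by continuity. So the integrand of the divergence at $(0,S)$ is at most the average of the integrands at $(\pm\nu,S)$, with strict inequality on a set of positive measure. This contradicts minimality. Thus $\nu=0$, and Theorem~\ref{thm:shape} gives $S=\gamma^2I$.

For the Gaussian, $w_1$ is $\|z\|^2/2$ plus a constant, and for $\alpha>1$ the function $w_\alpha$ is a positive multiple of $\exp((\alpha-1)\|z\|^2/2)$. Both are strictly convex. For the Student-t and $\alpha>1$, the function $w_\alpha$ is a positive multiple of $(1+\|z\|^2/v)^{(\alpha-1)(v+d)/2}$. Since $(1+\|z\|^2/v)^{1/2}$ is strictly convex, (C1) holds when $(\alpha-1)(v+d)\ge1$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Assume (a). If $\alpha<1$, then (c) follows from Theorems~\ref{thm:mean} and~\ref{thm:shape}. If $\alpha\ge1$, it follows from Corollary~\ref{cor:convex}. Clearly (c) implies (b). If (a) fails, then the shell in Theorem~\ref{thm:fail}(i) satisfies Assumption~\ref{ass} with $\mu=0$. It has a minimizer by Lemma~\ref{lem:exist}, and that minimizer has $\nu\ne0$. So (b) fails.\qed

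\subsection{Recovery under partial symmetries}
We prove Corollary~\ref{cor:partial}. Let $(\nu,S,r)$ be a global minimizer, and put $H(y)=\int p(y,z)^\alpha r(z)^\beta dz$. By H\"older's inequality, $H(y)^{1/\alpha}\le\int p(y,z)\,dz$. So $H^{1/\alpha}$ is integrable, and its integral is positive because $r>0$. Normalizing it gives an elliptically symmetric density $\tilde p$ on $\R^k$ with center $\mu$ and scatter $M$. With $r$ held fixed, $(\nu,S)$ maximizes $\int H(y)\,\N(y;\nu,S)^\beta dy$, and hence minimizes $D_\alpha(\tilde p,\N(\nu,S))$. Now apply Theorem~\ref{thm:main} in dimension $k$.\qed

\subsection{The scalar $\gamma$ need not be unique}\label{app:gamma}
Let $\Q$ be Gaussian and $2/(d+1)\le\alpha<1$. For $t\in[0,1]$, let $F^{(t)}$ be the function $F$ for the target $(1-t)\N(0,I)+t\N(0,L^2I)$. Then $F^{(t)}\le F^{(0)}+F^{(1)}$, and fitting the heavier component shows that $\max F^{(t)}\ge2^{-\alpha}$. By Lemma~\ref{lem:exist}, the maximizers for all $t$ lie in one compact set.

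Suppose that the maximizer $(0,\gamma(t)^2I)$ were unique for every $t$. Since $F^{(t)}(\nu,S)$ is jointly continuous by \eqref{eq:L1}, $\gamma$ would be continuous, with $\gamma(0)=1$ and $\gamma(1)=L$. So $\gamma(t)^2=L$ for some $t$. But $F^{(0)}(0,LI)+F^{(1)}(0,LI)\to0$ as $L\to\infty$, by Lemma~\ref{lem:exist} and scaling. For large $L$ this contradicts $\max F^{(t)}\ge2^{-\alpha}$.

\end{document}
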